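\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}

\title{Four Operations per Entry for Matrix Multiplication\\ with Fixed Inner Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The straightforward algorithm for multiplying an $N\times n$ matrix by an $n\times N$ matrix spends $2n-1$ arithmetic operations on each output entry. Alman and Yu showed that the cost per entry of rectangular products controls the leading constant of recursive matrix multiplication. We ask what this cost tends to when $n$ is fixed and $N$ grows.

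We show that it is at most $4$, however large $n$ is. Over any ring, $(1+o(1))N^2$ multiplications and $(3+o(1))N^2$ additions suffice. Over a field, if the product only needs to be approximated in the sense of border complexity, then one addition per entry can be dropped, and $(3+o(1))N^2$ operations suffice.

We also show that every exact or approximate circuit which is linear in one of the two matrices, and in particular every bilinear algorithm, needs $(3-O(1/n))N^2$ operations. For such circuits, the optimal approximate leading constant therefore tends to exactly $3$ as $n$ grows, and the exact one lies between $3-O(1/n)$ and $4$.

Our algorithms move the terms of the inner products along the cuts of a graph of large girth. They require $N$ to be doubly exponential in a polynomial in $n$.
\end{abstract}

\section{Introduction}

Since Strassen's algorithm~\cite{Str69}, progress on matrix multiplication has mostly been measured by exponents. Recent work shows that the exponent of square matrix multiplication is $9/4$~\cite{Ope26a,Ope26b} and that the dual exponent is $1/2$~\cite{Uzn26,ABZ26,VW26}. Much less is known about the factor in front. It has been optimized for particular recursive algorithms~\cite{KS20,BS19}, but it depends on additions as well as multiplications, so tensor rank does not determine it.

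Write $T(M,n,N)$ for the number of arithmetic operations needed to multiply an $M\times n$ matrix by an $n\times N$ matrix. Alman and Yu~\cite[Lemma 6.1]{AY24} observed that an identity of rank $t$ for $s\times s$ matrices gives
\[
T(s^k,s^k,s^k)\le \left(1+4\cdot\frac{T(t,s^2,N)}{tN}+2\cdot\frac{T(s^2,t,N)}{tN}\right)t^k,
\qquad N=s^{2(k-1)}.
\]
The leading constant is thus governed by the \emph{cost per output entry} of a product whose inner dimension is its smallest, and by the cost of the transposed problem. They bounded both ratios by $2^{O((\log s)^{0.67})}$ when $k$ is large enough.

In this paper we study the cost per entry in its own right, in the limit where both outer dimensions are large. Define
\[
\kappa(n):=\inf_{M,N}\frac{T(M,n,N)}{MN}=\lim_{N\to\infty}\frac{T(N,n,N)}{N^2}.
\]
The two expressions agree because a large product can be cut into blocks of any fixed shape. The number $\kappa(n)$ is a leading constant of the problem itself, with no reference to a particular identity. It is the price of one inner product of length $n$ when we want the inner products of all pairs from two long lists.

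\begin{center}
\emph{How many operations does one such inner product cost?}
\end{center}

The straightforward algorithm gives $\kappa(n)\le 2n-1$. Coppersmith's rectangular algorithm~\cite{Cop82}, with the operation count in~\cite[Appendix C]{Wil14}, gives $\kappa(n)\le\polylog n$. Ye~\cite[Lemma 15.2]{Ye26}, building on a construction of Alman, applies any sparse rational matrix to a large batch of vectors at a cost per entry that is polylogarithmic in the sparsity. These bounds all grow with $n$.

More is known if only multiplications are counted. Brockett and Dobkin~\cite{BD76} showed that $N^2+o(N^2)$ of them suffice for fixed $n$, and Lee~\cite{Lee26} recently showed that $O(N^2)$ suffice up to $n=N^{0.17}$. These results leave the additions uncounted, and there is a reason to expect many of them. In a bilinear algorithm, each output must be assembled from at least $n$ of the products, and so must every nonzero linear combination of outputs. Nonetheless, we show that three additions per entry are enough.

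\section{Our Results}

\subsection{Four Operations per Entry}

Our main result is that $\kappa(n)\le 4$ for every $n$. Subtractions are counted as additions throughout.

\begin{theorem}\label{thm:four}
For every $n\ge1$ and $0<\varepsilon<1$ there is a threshold
\[
N_0(n,\varepsilon)=2^{2^{O(n^2\log^2(2n/\varepsilon))}}
\]
with the following property. For all $M,N\ge N_0(n,\varepsilon)$, over any ring, there is a bilinear algorithm which multiplies an $M\times n$ matrix by an $n\times N$ matrix using at most $(4+\varepsilon)MN$ operations. At most $(1+\varepsilon)MN$ of them are multiplications.
\end{theorem}

This beats the straightforward algorithm for every $n\ge3$. The inner dimension may also grow slowly: the theorem gives $T(N,n,N)\le(4+o(1))N^2$ for all $n\le(\log\log N)^{0.49}$.

\subsection{Three Operations per Entry, Approximately}

Many fast matrix multiplication algorithms are first found as approximate algorithms~\cite{BCRL79}. These use a parameter $\lambda$ and return the product up to an error that vanishes at $\lambda=0$. In this setting we can save one more addition, so that inner products of any fixed length cost what the straightforward algorithm pays for length two.

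Call a circuit for the product $AB$ \emph{$B$-linear} if it may compute arbitrary functions of $A$, but handles $B$ only by forming linear combinations with these functions as coefficients (Definition~\ref{def:linear}). All bilinear algorithms are $B$-linear.

\begin{theorem}\label{thm:three}
For every $n\ge1$, $0<\varepsilon<1$ and $M,N\ge N_0(n,\varepsilon)$, over any field, there is a $B$-linear circuit which approximates the $M\times n\times N$ product using at most $(3+\varepsilon)MN$ operations.
\end{theorem}

\subsection{A Lower Bound for $B$-Linear Circuits}

The algorithm of Theorem~\ref{thm:three} uses essentially one multiplication and two additions per entry. As $n$ grows, both counts are optimal among $B$-linear circuits.

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $M,N\ge1$. Over any field, every $B$-linear circuit which computes or approximates the $M\times n\times N$ product uses at least $MN$ multiplications or divisions, and at least
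\[
\left(2-\frac{4}{n-2}\right)MN
\]
additions. This holds even if all computation that involves only $A$ is free.
\end{theorem}

Let $\kappa_{\rm lin}(n)$ and $\underline{\kappa}_{\rm lin}(n)$ be defined like $\kappa(n)$, for exact and for approximate $B$-linear circuits respectively. The three theorems combine as follows.

\begin{corollary}
Over any field and for all $n\ge3$,
\[
3-\frac4{n-2}\le\underline{\kappa}_{\rm lin}(n)\le3
\qquad\text{and}\qquad
3-\frac4{n-2}\le\kappa_{\rm lin}(n)\le4 .
\]
In particular, $\lim_{n\to\infty}\underline{\kappa}_{\rm lin}(n)=3$.
\end{corollary}

We do not know whether exact circuits need the fourth operation, or whether Theorem~\ref{thm:lower} extends to circuits that are linear in neither matrix.

Section~\ref{sec:applications} gives three applications. For example, an $N\times N$ matrix can be multiplied by any fixed number of vectors in $(5+o(1))N^2$ operations, whereas the usual algorithm spends about $2N^2$ on a single vector. Because of the size of $N_0$, our algorithms are not practical, and they do not improve the bounds of~\cite{AY24} for square matrices, where $t$ is only polynomial in $s$.

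\section{Technique Overview}

Our goal is to write each entry of $AB$ as one product plus three \emph{shared} values. A shared value is used by so many entries that computing it adds almost nothing to the cost per entry.

\subsection{Merging Terms with Different Layouts}

We begin with the idea behind Winograd's inner product algorithm~\cite{Win68} and Pan's aggregation technique~\cite{Pan78}:
\[
a(i)b(j)+a'(j)b'(i)=\big(a(i)+a'(j)\big)\big(b(j)+b'(i)\big)-a(i)b'(i)-a'(j)b(j).
\]
Each cross term on the right ignores one of the two indices, so it is shared. This works because the two terms on the left disagree about which index names the row and which names the column. With more indices, we can merge any number of terms in this way, provided that their sets of row indices are pairwise incomparable.

Two obstacles remain. The $n$ terms of an inner product all have the same row index, so they cannot be merged with each other. Also, merging many terms leaves many kinds of cross terms, which ignore different indices, and each kind would cost an addition.

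\subsection{Moving Terms along Cuts}

We overcome both obstacles with one graph. Place a block of the product on each edge of a regular graph of large degree and large girth, and give nearby blocks different layouts. Each output will receive a correction $u_{\rm head}-u_{\rm tail}$ from the ends of its edge. This costs two additions, and the vertex values are shared because the degree is large.

By adding a term to all the vertex values in a ball on one side of an edge $e$, we move that term from $e$ to edges at a distance of our choice from $e$. We do this twice. First, we move the $k$-th term of each inner product to distance $k$. The terms that land on an edge then come from different blocks, so they merge into one product. Second, we assign one index to every edge, and move each cross term to edges whose indices it ignores. All the cross terms that land on an edge then form a single shared value. The second move costs no further additions per entry, since it uses the same vertex values as the first.

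The property of graphs used here, that an edge lies in many cuts which are otherwise disjoint, is familiar from majority-logic decoding of graph codes~\cite{BH67}.

\subsection{Why Two Additions Are Needed}

For the lower bound, we view the last addition of each output as an edge joining its two operands. A circuit with few additions gives a graph with few vertices, and hence a short list of linear forms such that the outputs are combinations of two forms each. For one column of $B$, this is ruled out by counting parameters, as in the bounds of Motzkin and Belaga (see~\cite[Chapter 5]{BCS97}).

Counting usually fails for a batch, since the circuit has many more parameters than $A$ does. Here it can be rescued. An equation in two unknowns can be eliminated without making any other equation longer, and this lets us count parameters separately for each column.

\section{Preliminaries}

\subsection{Circuits}

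We write $[h]=\{1,\dots,h\}$, and $\one_S$ for the indicator vector of a set or an element $S$. The inputs are matrices $A$ and $B$ of indeterminates, of sizes $M\times n$ and $n\times N$. Circuits over a field $\F$ have gates $+,-,\times,\div$ of fan-in two. Every gate counts as one operation, including multiplications by constants.

\begin{definition}\label{def:linear}
An \emph{$A$-node} of a circuit is a node computed only from constants and entries of $A$. The \emph{$B$-nodes} are the entries of $B$, the constant $0$, sums and differences of two $B$-nodes, and products and quotients of a $B$-node by an $A$-node. A circuit is \emph{$B$-linear} if all its nodes are of these two kinds and its outputs are $B$-nodes.
\end{definition}

An approximate circuit may use constants from $\F(\lambda)$. Let $\K=\F(A,\lambda)$, and let $\mathcal O\subseteq\K$ be the ring of rational functions of $\lambda$ over $\F(A)$ with no pole at $\lambda=0$. Each $B$-node computes a linear form in $B$ with coefficients in $\K$. A $B$-linear circuit \emph{approximates} $AB$ if the coefficients of its outputs lie in $\mathcal O$, and setting $\lambda=0$ gives the entries of $AB$. Exact circuits are a special case.

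\subsection{Graphs of Large Girth}\label{sec:graphs}

The only outside result we need is the following.

\begin{lemma}[Erd\H{o}s and Sachs~\cite{ES63}]
For all $D,g\ge3$, there is a $D$-regular graph of girth at least $g$ with at most $4D^g$ vertices.
\end{lemma}

Fix $n$ and $\varepsilon$. For an integer $\tau\ge2$, put
\[
D=2^\tau,\qquad \ell=2n\tau+1,\qquad L=2\ell(2n+1),
\]
and choose the least $\tau$ for which $D\ge100L/\varepsilon$. Then $\tau=O(\log(2n/\varepsilon))$. Fix a $D$-regular graph $G=(V,E)$ of girth at least $5L$ as in the lemma, so that
\begin{equation}\label{eq:size}
D\le |E|\le D^{O(L)}=2^{O(n^2\log^2(2n/\varepsilon))}.
\end{equation}
Orient each edge $e$ arbitrarily, from $e^-$ to $e^+$. For a vector $u$ indexed by $V$, let $\partial u$ be the vector indexed by $E$ with $(\partial u)_e=u_{e^+}-u_{e^-}$.

For edges $e,f$, let $\dist(e,f)$ be their distance in the line graph, so distinct edges with a common vertex are at distance $1$. Any $4L+2$ edges of $G$ form a forest. Hence, for $1\le r\le2L$, a non-backtracking walk with edges $g_0,\dots,g_r$ has $\dist(g_0,g_r)=r$, and exactly $2(D-1)^r$ edges are at distance $r$ from a given edge. We write
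\[
\Gamma(f)=\{e\in E:\dist(e,f)\le n\}.
\]

\section{Algorithms from Graphs of Large Girth}

\subsection{Cuts and Layouts}

The first lemma lets us move a term from an edge to any distance up to $L$.

\begin{lemma}\label{lem:move}
For every edge $e$ and $0\le r\le L$, there are a set $U_{e,r}\subseteq V$ and a vector $\sigma_{e,r}\in\{0,\pm1\}^E$ such that
\begin{equation}\label{eq:move}
\one_e=\sigma_{e,r}+\partial\one_{U_{e,r}}.
\end{equation}
The vector $\sigma_{e,r}$ is supported on edges at distance exactly $r$ from $e$. Every edge with an end in $U_{e,r}$ is at distance at most $r$ from $e$, and $U_{e,0}=\varnothing$.
\end{lemma}

\begin{proof}
For $r=0$, take $\sigma_{e,0}=\one_e$. For $r\ge1$, let $U_{e,r}$ be the set of vertices within distance $r-1$ of $e^+$ in $G-e$, and define $\sigma_{e,r}$ by~\eqref{eq:move}. An edge with an end in $U_{e,r}$ is then within distance $r$ of $e$. The girth bound gives $e^-\notin U_{e,r}$, so $\sigma_{e,r}(e)=0$. If $f\ne e$ and $\sigma_{e,r}(f)\ne0$, then $f$ has exactly one end in $U_{e,r}$. It is therefore the last edge of a non-backtracking walk of $r+1$ edges that starts with $e$, so $\dist(e,f)=r$.
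\end{proof}

The second lemma provides the layouts. There will be one index for each edge, and $J_e$ will be the set of indices that name the row in the block placed on $e$.

\begin{lemma}\label{lem:layout}
There are sets $J_e\subseteq E$ for $e\in E$, all of the same size, such that for every edge $f$:
\begin{enumerate}
\item[(a)] If $e\in\Gamma(f)$, then $f\in J_e$.
\item[(b)] If $e,e'\in\Gamma(f)$ are distinct, then there is $\rho=\rho(e,e')\in[L]$ such that every edge at distance $\rho$ from $f$ lies in $J_{e'}\setminus J_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each edge has fewer than $2D^{2n}=2^\ell$ other edges within distance $2n$. We can therefore greedily color the edges by strings in $\{0,1\}^\ell$ so that edges within distance $2n$ get different colors. Let $\chi(e)\in\{0,1\}^{2\ell}$ be the color of $e$ followed by its bitwise complement.

For $0\le s\le2\ell$, let band $s$ consist of the integers that differ from $s(2n+1)$ by at most $n$. The bands are disjoint. Put $g$ in $J_e$ if $\dist(e,g)$ lies in band $0$, or in a band $s\ge1$ with $\chi_s(e)=1$. Band $0$ gives (a).

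In (b), the colors of $e$ and $e'$ differ, so some $s$ has $\chi_s(e')=1$ and $\chi_s(e)=0$. Take $\rho=s(2n+1)\le L$. If $\dist(f,g)=\rho$, then $\dist(e,g)$ and $\dist(e',g)$ both lie in band $s$ by the triangle inequality. Thus $g\in J_{e'}\setminus J_e$.

Finally, we make the sizes equal by adding to each $J_e$ some edges at distance $2L$ from $e$. There are $2(D-1)^{2L}$ such edges. This is at least the number of edges within distance $L+n$ of an edge, which bounds the size of each set constructed so far. Properties (a) and (b) only test membership in $J_e$ for edges within distance $L+n$ of $e$, so they are unaffected.
\end{proof}

\subsection{The Identity}

Let $j$ be the common size of the sets $J_e$, and put
\[
h=|E|^4,\qquad \Omega=[h]^E,\qquad m=|E|\,h^j,\qquad q=h^{|E|-j},\qquad Q=mq=|E|\,|\Omega|.
\]
We give an identity for the product of an $m\times n$ matrix $A$ and an $n\times q$ matrix $B$. Index the rows of $A$ by the pairs $(e,z)$ with $e\in E$ and $z\in[h]^{J_e}$. For each $e$, fix a bijection $\pi_e:[h]^{E\setminus J_e}\to[q]$. For $x\in\Omega$ and $k\in[n]$, define
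\[
a_{e,k}(x)=A\big[(e,x|_{J_e}),\,k\big],\qquad b_{e,k}(x)=B\big[k,\,\pi_e(x|_{E\setminus J_e})\big].
\]
We also add a dummy term, which is needed only for Theorem~\ref{thm:three}:
\[
a_{e,0}=0,\qquad b_{e,0}=-\sum_{k=1}^n b_{e,k}.
\]
As $(e,x)$ ranges over $E\times\Omega$, the values
\[
c_e(x)=\sum_{k=0}^n a_{e,k}(x)\,b_{e,k}(x)
\]
list every entry of $AB$ exactly once. From now on we omit the argument $x$.

Call a function on $\Omega$ \emph{$g$-free} if it does not depend on $x_g$. A table of $|\Omega|/h$ values specifies such a function. The function $a_{e,k}$ is $g$-free for $g\notin J_e$, and $b_{e,k}$ is $g$-free for $g\in J_e$. Lemma~\ref{lem:layout}(b) therefore gives, for all $k,k'$,
\begin{equation}\label{eq:free}
a_{e,k}\,b_{e',k'}\text{ is $g$-free whenever $e,e'\in\Gamma(f)$ are distinct and }\dist(f,g)=\rho(e,e').
\end{equation}
By a \emph{monomial} we mean a function of the form $\pm a_{e,k}b_{e',k'}$.

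For $e\in\Gamma(f)$ and $k=\dist(e,f)$, write $a_{e\to f}=a_{e,k}$ and $b_{e\to f}=\sigma_{e,k}(f)\,b_{e,k}$. Our algorithms use the following linear forms, for $f\in E$, $v\in V$ and $k\in[n]$:
\begin{equation}\label{eq:forms}
\alpha_f=\sum_{e\in\Gamma(f)}a_{e\to f},\quad
\beta_f=\sum_{e\in\Gamma(f)}b_{e\to f},\quad
\alpha_{v,k}=\sum_{e:\,v\in U_{e,k}}a_{e,k},\quad
\beta_{v,k}=\sum_{e:\,v\in U_{e,k}}b_{e,k}.
\end{equation}

\begin{lemma}\label{lem:identity}
There are functions $u_v$, $w_f$ and $w_{v,i}$ on $\Omega$ such that, for all $f\in E$ and $v\in V$,
\begin{align}
c_f&=\alpha_f\beta_f+w_f+u_{f^+}-u_{f^-},\label{eq:main}\\
u_v&=\sum_{k=1}^n\alpha_{v,k}\beta_{v,k}+\sum_{i=0}^{2L}w_{v,i}.\label{eq:vertex}
\end{align}
Each $w_f$ is $f$-free, and each $w_{v,i}$ is $g$-free for some edge $g$. Each $w_f$ and each $w_{v,i}$ is a sum of at most $2|E|^3$ monomials.
\end{lemma}

\begin{proof}
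\emph{Moving the terms.} Regard $c=(c_e)$ as a vector indexed by $E$. Apply~\eqref{eq:move} with $r=k$ to the $k$-th term of each entry:
\[
c=\sum_{e,k}a_{e,k}b_{e,k}\,\sigma_{e,k}+\partial u',
\qquad\text{where}\quad u'=\sum_{e,k}a_{e,k}b_{e,k}\,\one_{U_{e,k}}.
\]
Only pairs with $k=\dist(e,f)$ contribute to coordinate $f$ of the first sum. That coordinate equals
\[
\sum_{e\in\Gamma(f)}a_{e\to f}\,b_{e\to f}
=\alpha_f\beta_f-\sum_{\substack{e,e'\in\Gamma(f)\\ e\ne e'}}y_{f,e,e'},
\qquad\text{where}\quad y_{f,e,e'}=a_{e\to f}\,b_{e'\to f}.
\]

\emph{Moving the cross terms.} Apply~\eqref{eq:move} again, to $y_{f,e,e'}\one_f$ with $r=\rho(e,e')$. This gives~\eqref{eq:main} with
\[
w=-\sum_{f,e,e'}y_{f,e,e'}\,\sigma_{f,\rho(e,e')},\qquad
u=u'-\sum_{f,e,e'}y_{f,e,e'}\,\one_{U_{f,\rho(e,e')}}.
\]
The term $y_{f,e,e'}$ appears in $w_g$ only if $\dist(f,g)=\rho(e,e')$, and then it is $g$-free by~\eqref{eq:free}. Hence $w_g$ is a $g$-free sum of at most $|E|^3$ monomials.

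\emph{The vertex values.} Fix $v$, and choose a non-backtracking walk from $v$ with edges $g_0,\dots,g_{2L}$. We show that $u_v-\sum_k\alpha_{v,k}\beta_{v,k}$ is a sum of monomials, each of which is $g_i$-free for some $i$. Grouping them by $i$ then defines the $w_{v,i}$.

The difference $u'_v-\sum_k\alpha_{v,k}\beta_{v,k}$ consists of the monomials $-a_{e,k}b_{e',k}$ with $e\ne e'$ and $v\in U_{e,k}\cap U_{e',k}$. For these, $e,e'\in\Gamma(g_0)$ by Lemma~\ref{lem:move}. Since $\dist(g_0,g_i)=i$, statement~\eqref{eq:free} shows that such a monomial is $g_i$-free for $i=\rho(e,e')$.

The difference $u_v-u'_v$ consists of the terms $-y_{f,e,e'}$ with $v\in U_{f,\rho}$, where $\rho=\rho(e,e')$. For these,
\[
\dist(f,g_0)\le\rho\qquad\text{and}\qquad\dist(f,g_{2L})\ge2L-\rho\ge\rho.
\]
The distance from $f$ changes by at most $1$ at each step of the walk, so some $g_i$ is at distance exactly $\rho$ from $f$. The term is then $g_i$-free by~\eqref{eq:free}.

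In total there are at most $n|E|^2+|E|^3\le2|E|^3$ monomials.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:four}}

Let $R=\lceil100|E|/\varepsilon\rceil$ and $N_0=RQ$. By~\eqref{eq:size}, $N_0$ has the claimed size. Given $M,N\ge N_0$, pad with zeros and cut $A$ into $\mu=\lceil M/m\rceil$ blocks of $m$ rows, and $B$ into $\nu=\lceil N/q\rceil$ blocks of $q$ columns. Then
\[
\mu,\nu\ge R\qquad\text{and}\qquad \mu\nu Q\le(1+1/R)^2MN\le(1+0.03\varepsilon)MN.
\]

First, we compute the linear forms~\eqref{eq:forms} once for each block of $A$ and once for each block of $B$. A block has $(|E|+n|V|)|\Omega|\le2Q$ such values, and each takes at most $|E|$ operations. A block of $B$ needs another $nq$ operations for the dummy terms. We allow $4|E|Q$ operations per block, for a total of
\[
4|E|Q(\mu+\nu)\le0.08\varepsilon\cdot\mu\nu Q.
\]

Next, we perform three steps for each of the $\mu\nu$ pairs of blocks. Recall that $|V|=2|E|/D$.
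\begin{enumerate}
\item Tabulate the functions $w_f$ and $w_{v,i}$ by summing their monomials. There are $|E|+(2L+1)|V|\le2|E|$ tables with $|\Omega|/h$ values each. A value takes at most $4|E|^3$ operations, and we allow $5|E|^3$. The total is at most $10Q/|E|\le LQ/D$.
\item Compute every $u_v(x)$ from~\eqref{eq:vertex}. There are $2Q/D$ values. Each takes at most $2n+2L$ operations, and we allow $3L$. The total is at most $6LQ/D$.
\item Compute each of the $Q$ outputs from~\eqref{eq:main}, with one multiplication and three additions.
\end{enumerate}
Steps 1 and 2 cost at most $7LQ/D\le0.07\varepsilon Q$ together. The whole algorithm therefore uses at most
\[
(4+0.15\varepsilon)(1+0.03\varepsilon)MN\le(4+\varepsilon)MN
\]
operations, of which at most $(1+0.15\varepsilon)(1+0.03\varepsilon)MN\le(1+\varepsilon)MN$ are multiplications. All coefficients are integers, and every product has a form in $A$ on the left and a form in $B$ on the right. The algorithm is thus bilinear and valid over any ring. \qed

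\subsection{Proof of Theorem~\ref{thm:three}}

To save an addition, we fold $w_f$ into the second factor of the product $\alpha_f\beta_f$. This is possible because the vector $\beta=(\beta_f)$ can be expressed through either kind of shared value.

\begin{lemma}\label{lem:beta}
Each $\beta_f$ is $f$-free. Moreover, $\beta=-\partial p$, where $p_v=\sum_{k=1}^n\beta_{v,k}$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:layout}(a). For the second, \eqref{eq:move} gives
\[
\beta=\sum_{e,k}b_{e,k}\,\sigma_{e,k}
=\sum_e\Big(\sum_{k=0}^nb_{e,k}\Big)\one_e-\partial\Big(\sum_{e,k}b_{e,k}\one_{U_{e,k}}\Big).
\]
The first sum on the right vanishes by the choice of $b_{e,0}$, and the last sum is $p$.
\end{proof}

Define
\[
\tilde\alpha_f=1+\lambda\alpha_f,\qquad \tilde w_f=w_f+\lambda^{-1}\beta_f,\qquad \tilde u_v=u_v+\lambda^{-1}p_v.
\]
By Lemmas~\ref{lem:identity} and~\ref{lem:beta}, the function $\tilde w_f$ is $f$-free, and
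\begin{align*}
\tilde\alpha_f\,\tilde w_f+\tilde u_{f^+}-\tilde u_{f^-}
&=\lambda^{-1}\big(\beta_f+(\partial p)_f\big)+\big(\alpha_f\beta_f+w_f+(\partial u)_f\big)+\lambda\,\alpha_fw_f\\
&=c_f+\lambda\,\alpha_fw_f.
\end{align*}
We run the previous algorithm with this formula in Step 3, which now takes one multiplication and two additions per output. The values $\tilde\alpha_f$ and $\lambda^{-1}p_v$ are computed once per block, with at most $2Q$ extra operations. Each table entry of $\tilde w_f$ takes two extra operations, and each $\tilde u_v(x)$ takes one. All of these fit within the allowances made above, so the total is at most $(3+\varepsilon)MN$. Every multiplication has an operand that depends only on $A$ and $\lambda$, and the circuit is $B$-linear. \qed

\section{The Lower Bound}

\subsection{Spaces with Two Entries per Row}

Call a subspace $\mathcal D\subseteq\K^I$ \emph{$2$-sparse} if it is the column space of a matrix with at most two nonzero entries in each row. For any subspace $\mathcal D\subseteq\K^I$, its \emph{limit} is
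\[
\overline{\mathcal D}=\{z|_{\lambda=0}:z\in\mathcal D\cap\mathcal O^I\}\subseteq\F(A)^I.
\]

\begin{lemma}\label{lem:limit}
We have $\dim\overline{\mathcal D}=\dim\mathcal D$. If $\mathcal D$ is $2$-sparse, then $\overline{\mathcal D}$ has a basis whose entries generate a field of transcendence degree at most $2|I|$ over $\F$.
\end{lemma}

\begin{proof}
Take a matrix whose columns are a basis of $\mathcal D$, and choose a maximal minor of least order at $\lambda=0$. Multiply on the right by the inverse of that submatrix. The new basis contains an identity matrix, and its entries lie in $\mathcal O$ by Cramer's rule. Every vector in $\mathcal D\cap\mathcal O^I$ is an $\mathcal O$-combination of this basis, because the coefficients are among its coordinates. Setting $\lambda=0$ therefore gives a basis of $\overline{\mathcal D}$.

If $\mathcal D$ is $2$-sparse, choose the first basis among the columns of its sparse matrix. All entries of the new basis then lie in a field generated over $\F$ by at most $2|I|$ elements. Any $2|I|+1$ of them satisfy a nonzero polynomial equation over $\F$, and this equation still holds at $\lambda=0$.
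\end{proof}

The next lemma is what lets us treat the columns of $B$ separately. Without limits, it is the familiar fact that the matroids of gain graphs are closed under contraction~\cite{Zas91}.

\begin{lemma}\label{lem:shorten}
Let $\mathcal D\subseteq\K^I$ be $2$-sparse, and let $I'\subseteq I$. The vectors of $\overline{\mathcal D}$ that are supported on $I'$, restricted to $I'$, form the limit of a $2$-sparse subspace of $\K^{I'}$.
\end{lemma}

\begin{proof}
By induction, we may assume $I'=I\setminus\{i\}$. Write $\mathcal D=\{S\xi\}$, where $S$ has at most two nonzero entries per row.

Suppose some vector of $\overline{\mathcal D}$ has a nonzero $i$-th coordinate. Then $\mathcal D'=\{z\in\mathcal D:z_i=0\}$ has dimension $\dim\mathcal D-1$. The equation $(S\xi)_i=0$ makes one coordinate of $\xi$ either zero or a multiple of another. Substituting it into the other rows shows that $\mathcal D'$ is $2$-sparse. Its limit is contained in $\{z\in\overline{\mathcal D}:z_i=0\}$, and the two spaces have the same dimension, so they are equal.

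Otherwise, delete row $i$ of $S$. This gives a $2$-sparse space of dimension at most $\dim\mathcal D$. Its limit contains the restriction of $\overline{\mathcal D}$ to $I'$, which in this case has dimension $\dim\mathcal D$. Again the two spaces are equal.
\end{proof}

\begin{lemma}\label{lem:directsum}
Consider a set $I\subseteq[M]\times[N]$ of outputs of a $B$-linear circuit that approximates $AB$. Suppose there is a list of $r$ linear forms in $B$ over $\K$ such that each of these outputs is a $\K$-combination of at most two forms in the list. Then $r\ge(1-2/n)|I|$.
\end{lemma}

\begin{proof}
Let $S\in\K^{I\times r}$ hold the coefficients of these combinations, and let $\mathcal D$ be its column space. For $j\in[N]$, let $I_j\subseteq I$ consist of the outputs in column $j$. Let $\mathcal C_j$ be the space of vectors in $\overline{\mathcal D}$ supported on $I_j$. These supports are disjoint, so
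\[
\sum_j\dim\mathcal C_j\le\dim\overline{\mathcal D}\le r.
\]

Fix $j$. For each $k\in[n]$, the coefficients of the variable $B[k,j]$ in the outputs form a vector in $\mathcal D\cap\mathcal O^I$. At $\lambda=0$, this vector has entry $A[i,k]$ at each $(i,j)\in I_j$, and is zero elsewhere. Thus $\mathcal C_j$ contains $n$ vectors whose $n|I_j|$ entries on $I_j$ are algebraically independent over $\F$.

By Lemmas~\ref{lem:shorten} and~\ref{lem:limit}, $\mathcal C_j$ has a basis over a field of transcendence degree at most $2|I_j|$. Writing our $n$ vectors in this basis takes $n\dim\mathcal C_j$ further coefficients. Hence
\[
n|I_j|\le2|I_j|+n\dim\mathcal C_j.
\]
Dividing by $n$ and summing over $j$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Multiplications.} The value of every $B$-node lies in the $\F$-span of the entries of $B$ and the $B$-nodes that are products or quotients. The outputs and the entries of $B$ are linearly independent over $\F$, since this holds at $\lambda=0$. So there are at least $MN$ such products and quotients.

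\paragraph{The graph of last additions.} Any $n$ or fewer outputs are linearly independent over $\K$. It suffices to check this at $\lambda=0$, where outputs in different columns use disjoint variables, and any $n$ or fewer rows of $A$ are independent.

Let $X$ consist of the $nN$ entries of $B$ and all $B$-nodes that are sums or differences. Every $B$-node is a $\K$-multiple of a node in $X$. Every gate in $X$ is therefore a $\K$-combination of at most two earlier nodes of $X$. Call those that occur with nonzero coefficient its \emph{operands}.

For each output, choose a node of $X$ of which it is a multiple. No two outputs are proportional, so these nodes form a set $O$ of size $MN$. No output is a multiple of a single entry of $B$, so $O$ consists of gates. Let $W=X\setminus O$. We will prove
\begin{equation}\label{eq:W}
|W|\ge\Big(1-\frac4{n-2}\Big)MN.
\end{equation}

Lemma~\ref{lem:directsum} does not give this directly, because outputs may be operands of other outputs. To deal with these, form a multigraph $H$ on $W\cup\{*\}$ with one edge for each $o\in O$. The ends of this edge are the operands of $o$ that lie in $W$, and any missing end is placed at the new vertex $*$. Each edge carries the linear equation expressing $o$ through its operands. The \emph{depth} of a vertex is its distance from $*$, which may be infinite.

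\paragraph{The graph is a tree near $*$.} We claim that, if $2d+3\le n$, the vertices of depth at most $d$ induce a tree. Otherwise, take an edge between them that is not in a breadth-first search tree rooted at $*$, together with the tree paths from its ends to $*$. This is a connected subgraph with a cycle. It has $t\le2d+1$ edges, and at most two edge ends at $*$. It has at most $t$ vertices, so at most $t-1$ of them are in $W$.

Some nontrivial combination of its $t$ equations therefore involves no node of $W$. The result is a linear relation among at most $t+2\le n$ nodes of $O$. Consider the latest gate of the circuit whose equation has a nonzero coefficient in this combination. It is not an operand of any earlier gate, so it does not cancel. The relation is thus nontrivial, which contradicts the independence of any $n$ outputs and proves the claim.

\paragraph{Counting.} There are $\lfloor(n-1)/2\rfloor\ge(n-2)/2$ integers $d\ge0$ with $2d+3\le n$. For one of them, at most $2MN/(n-2)$ edges join depth $d$ to depth $d+1$. Let $W_{\rm in}$ consist of the nodes of $W$ of depth at most $d$, and let $W_{\rm out}=W\setminus W_{\rm in}$.

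By the claim, exactly $|W_{\rm in}|$ edges have both ends in $W_{\rm in}\cup\{*\}$. Let $I$ be the set of edges with both ends in $W_{\rm out}$. Then
\[
|W_{\rm in}|+|I|\ge\Big(1-\frac2{n-2}\Big)MN.
\]
Each output corresponding to an edge of $I$ is a combination of two nodes of $W_{\rm out}$. Lemma~\ref{lem:directsum} gives $|W_{\rm out}|\ge|I|-2MN/n$, and~\eqref{eq:W} follows.

The number of additions among the $B$-nodes is thus
\[
|X|-nN\ge\Big(2-\frac4{n-2}\Big)MN-nN.
\]
To remove the last term, run $b$ copies of the circuit on the same $B$ and on independent matrices $A$. This approximates the $bM\times n\times N$ product with $b$ times as many additions. Apply the bound to it, divide by $b$, and let $b\to\infty$. \qed

\section{Applications}\label{sec:applications}

\subsection{Multiplying a Large Matrix by a Few Vectors}

The second ratio in the reduction of Alman and Yu concerns the transposed shape, in which the large matrix is an input.

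\begin{corollary}
Over any field, $T(n,M,N)\le(5+\varepsilon)MN$ for all $M,N\ge N_0(n,\varepsilon)$.
\end{corollary}

\begin{proof}
We apply the transposition principle~\cite{KKB88} to the circuit of Theorem~\ref{thm:four}, after deleting unused gates. Keep the $A$-nodes and reverse the wires between $B$-nodes. This turns the map $B\mapsto AB$ into the map $Z\mapsto A^{\top}Z$, where $Z$ is $M\times N$, with the same number of multiplications.

A $B$-node that was used $r$ times now needs $r-1$ additions. If there were $s_+$ additions and $s_\times$ multiplications among the $B$-nodes, the new number of additions is
\[
(2s_++s_\times+MN)-(s_++s_\times+nN)=s_++MN-nN.
\]
Here we store each value up to a known sign, so that negations can be ignored. Correcting the signs of the outputs takes at most $nN$ further operations. The total cost thus rises by at most $MN$.
\end{proof}

\subsection{Evaluating a Polynomial on All Pairs}

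\begin{corollary}
Fix a polynomial $P(y,z)$ over a field, in two tuples of variables. Given points $y_1,\dots,y_N$ and $z_1,\dots,z_N$, all the values $P(y_i,z_j)$ can be computed with $(4+o(1))N^2$ operations as $N\to\infty$.
\end{corollary}

\begin{proof}
Write $P=\sum_{k=1}^n\varphi_k(y)\psi_k(z)$, where $n$ depends only on $P$. Compute all $\varphi_k(y_i)$ and $\psi_k(z_j)$ with $O(N)$ operations, and apply Theorem~\ref{thm:four}.
\end{proof}

\subsection{Kronecker Powers of Very Tall Matrices}

For a dense $t\times s$ matrix $X$ with $t$ much larger than $s$, the standard recursion applies $X^{\otimes k}$ to a vector with about $(2s-1)t^k$ operations; see~\cite[Lemma 5.3]{AY24}. For sufficiently tall matrices, the constant drops to about $4$.

\begin{corollary}
Let $s\ge2$ and $X\in\F^{t\times s}$. If both $t$ and $s^{k-1}$ are at least $N_0(s,\varepsilon)$, then $X^{\otimes k}$ can be applied to a vector with at most $(4+2\varepsilon)t^k$ operations.
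\end{corollary}

\begin{proof}
As in~\cite{AY24}, apply the factors one at a time, and view step $i$ as a $t\times s\times t^{i-1}s^{k-i}$ matrix product. By Theorem~\ref{thm:four}, the total cost is at most
\[
(4+\varepsilon)\sum_{i=1}^kt^is^{k-i}\le\frac{4+\varepsilon}{1-s/t}\,t^k.
\]
Our threshold satisfies $N_0(s,\varepsilon)\ge100s/\varepsilon$, so $s/t\le\varepsilon/100$ and the bound follows.
\end{proof}

\begin{thebibliography}{BCRL79}

\bibitem[ABZ26]{ABZ26} A.~Amanov, M.~van den Berg, and J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem[AY24]{AY24} J.~Alman and H.~Yu. Improving the leading constant of matrix multiplication. arXiv:2410.20538, 2024.

\bibitem[BCRL79]{BCRL79} D.~Bini, M.~Capovani, F.~Romani, and G.~Lotti. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. \emph{Information Processing Letters}, 8(5), 1979.

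\bibitem[BCS97]{BCS97} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem[BD76]{BD76} R.~W. Brockett and D.~Dobkin. On the number of multiplications required for matrix multiplication. \emph{SIAM Journal on Computing}, 5(4), 1976.

\bibitem[BH67]{BH67} J.~G. Bredeson and S.~L. Hakimi. Decoding of graph theoretic codes. \emph{IEEE Transactions on Information Theory}, 13, 1967.

\bibitem[BS19]{BS19} G.~Beniamini and O.~Schwartz. Faster matrix multiplication via sparse decomposition. In \emph{SPAA}, 2019.

\bibitem[Cop82]{Cop82} D.~Coppersmith. Rapid multiplication of rectangular matrices. \emph{SIAM Journal on Computing}, 11(3), 1982.

\bibitem[ES63]{ES63} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe}, 12, 1963.

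\bibitem[KKB88]{KKB88} M.~Kaminski, D.~G. Kirkpatrick, and N.~H. Bshouty. Addition requirements for matrix and transposed matrix products. \emph{Journal of Algorithms}, 9(3), 1988.

\bibitem[KS20]{KS20} E.~Karstadt and O.~Schwartz. Matrix multiplication, a little faster. \emph{Journal of the ACM}, 67(1), 2020.

\bibitem[Lee26]{Lee26} K.~Lee. Optimal bilinear complexity for thin rectangular matrix multiplication. arXiv:2612.07975, 2026.

\bibitem[Ope26a]{Ope26a} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, October 2026.

\bibitem[Ope26b]{Ope26b} OpenAI. The matrix multiplication exponent is nine fourths. Preprint, November 2026.

\bibitem[Pan78]{Pan78} V.~Ya. Pan. Strassen's algorithm is not optimal. In \emph{FOCS}, 1978.

\bibitem[Str69]{Str69} V.~Strassen. Gaussian elimination is not optimal. \emph{Numerische Mathematik}, 13, 1969.

\bibitem[Uzn26]{Uzn26} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

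\bibitem[VW26]{VW26} V.~Vassilevska Williams. The exponents for rectangular matrix multiplication are also tight. Manuscript, 2026.

\bibitem[Wil14]{Wil14} R.~Williams. Faster all-pairs shortest paths via circuit complexity. In \emph{STOC}, 2014. arXiv:1312.6680.

\bibitem[Win68]{Win68} S.~Winograd. A new algorithm for inner product. \emph{IEEE Transactions on Computers}, C-17(7), 1968.

\bibitem[Ye26]{Ye26} L.~Ye. Depth--size tradeoffs for the Walsh--Hadamard transform. arXiv:2612.27217, 2026.

\bibitem[Zas91]{Zas91} T.~Zaslavsky. Biased graphs. II. The three matroids. \emph{Journal of Combinatorial Theory, Series B}, 51(1), 1991.

\end{thebibliography}

\end{document}
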